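\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\olp}{\mathtt{OLPO}}
\newcommand{\DIS}{\mathrm{DIS}}

\title{The Oracle Complexity of Online $\ell_1$-Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the best online $\ell_1$-multicalibration error of a forecaster that reaches the group family $\cH$ only through an offline oracle. An oracle has \emph{width} $k$ if it can audit $k$ prediction levels jointly. Empirical risk minimization (ERM) has width zero, and the multicalibration evaluation oracle of Ghuge, Muthukumar and Singla has full width. With $d=\ln|\cH|\gtrsim\ln T$, i.i.d.\ contexts from a samplable distribution, adversarial labels, and $Q\ge T^5$ oracle calls, the minimax error over $T\ge d$ rounds is
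\[
\Theta\Big(T^{-1/3}+\sqrt{d/T}+\Big(\frac{d}{T(k+\ln Q)}\Big)^{1/3}\Big).
\]

The evaluation oracle therefore attains the statistical rate $T^{-1/3}+\sqrt{d/T}$ in polynomial time, improving the previous $\widetilde O(T^{-1/4})$. Our algorithm also handles transductive, separated and smoothed contexts, and unknown context distributions.

In contrast, polynomially many calls to an ERM oracle, or to an optimal online learner for $\cH$, leave error $\widetilde\Omega((d/T)^{1/3})$ even on i.i.d.\ data. In batch terms, an efficient black-box reduction from multicalibration to learning needs $\widetilde\Omega(d/\eps^3)$ samples, although $\widetilde O(1/\eps^3+d/\eps^2)$ suffice statistically. Under the tensor PCA conjecture, a polynomial gap persists without oracles, for an explicit class that is efficiently online learnable.
\end{abstract}

\section{Introduction}

A forecaster is calibrated if, among the rounds on which it predicts $p$, the outcomes average to about $p$ \citep{FV98}. Multicalibration \citep{HKRR18} asks for this within every group of a family $\cH$. Useful families are exponentially large, so $d=\ln|\cH|$ is a main parameter of the problem, and algorithms must reach $\cH$ through a subroutine. The usual subroutine is a learner for $\cH$. This choice goes back to \citet{HKRR18}, who showed that multicalibration and weak agnostic learning reduce to each other with polynomial losses.

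\citet{GMS25} took a different route. They reduced online $\ell_1$-multicalibration to \emph{online linear-product optimization} ($\olp$), in which a learner picks a group together with a sign for each of $M$ prediction levels. By enumerating $\cH$ they obtained the \emph{additive} regret bound $O(\sqrt{dT}+\sqrt{MT})$. This points to the error rate $T^{-1/3}+\sqrt{d/T}$, in which the costs of calibrating and of learning are paid separately. For large $\cH$ they proposed an offline oracle that evaluates multicalibration error. With it they obtained the slower rate $\widetilde O(T^{-1/4})$, for transductive or separated contexts. They left open whether this loss is necessary, and how far their assumptions on the oracle and the contexts can be weakened. This leads to our question.

\begin{quote}
\emph{Which oracle does optimal multicalibration require? In particular, is it enough to be able to learn $\cH$?}
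\end{quote}

We show that the evaluation oracle is sufficient, that learning $\cH$ is not, and we find the optimal rate for a family of oracles that interpolates between the two.

\subsection{Online Multicalibration with an Oracle}

Let $\cH$ be a class of functions $h:\cX\to[-1,1]$. We call it \emph{binary} if all values lie in $\{0,1\}$. In each round $t\in[T]$, a context $x_t$ is generated and an adversary who knows the history fixes a label $y_t\in[0,1]$. The forecaster sees $x_t$, uses fresh randomness to predict $p_t\in[0,1]$, and then sees $y_t$.

\begin{definition}[$\ell_1$-Multicalibration Error]
We set $K(\cH)=\sup_{h\in\cH}K(h)$, where
\[
K(h)=\frac1T\sum_{p\in\{p_1,\dots,p_T\}}\Big|\sum_{t:\,p_t=p}h(x_t)(y_t-p)\Big|.
\]
\end{definition}

An \emph{affine form} is a map $\ell(h)=c+\sum_z w_zh(z)$ with finitely many contexts $z$ and real coefficients. It is \emph{linear} if $c=0$.

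\begin{definition}[Offline Oracle of Width $k$]
Given affine forms $\ell_0,\ell_1,\dots,\ell_k$, the oracle returns an arbitrary maximizer over $h\in\cH$ of
$\ell_0(h)+\sum_{b=1}^k|\ell_b(h)|$.
\end{definition}

We assume that maxima are attained. The forecaster may evaluate a returned function anywhere, and has no other access to $\cH$. Width $0$ is weighted ERM. By enumerating signs, $2^j$ calls of width $k$ simulate one call of width $k+j$.

The \emph{evaluation oracle} of \citet{GMS25} maximizes a sum of absolute values of linear forms, one for each prediction level. For a binary class containing the empty group, an evaluation oracle with $k+1$ levels simulates width $k$ as follows. For each context $z$ in the query, replace every constant $c$ by $c\,h(z)$, and replace $\ell_0$ by $|\ell_0+Ch(z)|$ with $C$ large. This finds the best $h$ with $h(z)=1$, if there is one. Then compare these answers with the empty group. We therefore identify the evaluation oracle with the oracle whose width is the number of prediction levels.

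\subsection{Our Results}

Let $\mathcal E(T,d,k,Q)$ be the minimax value of $\E[K(\cH)]$ over forecasters that make at most $Q$ calls of width $k$ in total. The worst case is over binary classes with $\ln|\cH|\le d$, valid oracles, adversarial labels, and i.i.d.\ contexts from a distribution that the forecaster can sample.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that for all $T\ge2$, $C_0\ln T\le d\le T$, $k\ge0$ and $Q\ge T^5$,
\begin{equation}\label{eq:rate}
\mathcal E(T,d,k,Q)=\Theta\Big(T^{-1/3}+\sqrt{\frac dT}+\Big(\frac{d}{T(k+\ln Q)}\Big)^{1/3}\Big).
\end{equation}
The lower bound holds for i.i.d.\ pairs $(x_t,y_t)$, even if all contexts are revealed in advance and the forecaster has unlimited computation and query length. It also holds if the forecaster may run copies of a black-box online learner for $\cH$ with regret $O(\sqrt{dn})$ after $n$ steps, each step counting as one call.
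\end{theorem}

The first two terms of \eqref{eq:rate} form the statistical rate. In the stated range, it is attained exactly when $k+\ln Q=\Omega(\min\{d,\sqrt{T/d}\})$. For example, take $d=T^{1/3}$. With polynomially many calls, the evaluation oracle gives error $\Theta(T^{-1/3})$ and ERM gives $\widetilde\Theta(T^{-2/9})$. Matching the former rate with ERM takes $\exp(\Omega(T^{1/3}))$ calls.

Our algorithm is not tied to this model of the contexts.

\begin{theorem}\label{thm:upper}
With $O(T^{4/3})$ calls per round to an oracle of width $\lceil T^{1/3}\rceil$, a forecaster achieves $\E[K(\cH)]=O(T^{-1/3}+R/T)$ in each of the following settings. Here $d=\max\{1,\ln|\cH|\}$, and the $\xi_t$ are independent uniform signs.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] The context sequence is known in advance, or is i.i.d.\ from a samplable distribution: $R=\E\sup_h\sum_{t}\xi_th(x_t)\le\sqrt{2dT}$.
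\item[(b)] Given the history, each $x_t$ has density at most $1/\sigma$ with respect to a fixed samplable distribution, and $\sigma$ is known: $R=O(\sqrt{dT/\sigma})$.
\item[(c)] $\cH$ is binary, and a known set of $D$ contexts either contains every $x_t$ or distinguishes every two members of $\cH$: $R=2D\sqrt T$.
\item[(d)] $\cH$ is binary and the contexts are i.i.d.\ from an unknown distribution: $R=O(\sqrt{dT}\log^2T)$.
\end{enumerate}
Apart from the oracle, the running time is polynomial in $T$, $1/\sigma$ and $D$.
\end{theorem}

Part (c) covers both settings of \citet{GMS25} and improves their $\widetilde O(DT^{-1/4})$ to $O(T^{-1/3}+DT^{-1/2})$. We use polynomially many calls per round, where they use one. Parts (a) and (b) give the extensions to real-valued classes and smoothed contexts that they asked about.

The same tradeoff governs batch learning. There, a learner receives $T$ i.i.d.\ examples and outputs a randomized predictor $p$ with finite range. Its error is $\max_h\sum_v|\E[h(x)(y-v)\I\{p(x)=v\}]|$. The budget $Q$ covers training together with one evaluation of $p$.

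\begin{corollary}\label{cor:batch}
Under the conditions of Theorem~\ref{thm:main}, and up to a factor $O(\log^2T)$, the rate \eqref{eq:rate} is also the minimax expected error for online forecasting with an unknown i.i.d.\ context distribution, and for distribution-free batch learning.
\end{corollary}

In polynomial time, accuracy $\eps$ thus costs $\widetilde\Theta(\eps^{-3}+d\eps^{-2})$ samples with the evaluation oracle and $\widetilde\Theta(d\eps^{-3})$ samples with ERM. Our last result shows that a gap remains when the class is given explicitly. It is our only conditional result.

\begin{theorem}\label{thm:pca}
There are explicit binary classes $\cH_n$ on $[n]^3$, with $\ln|\cH_n|=O(n)$, that have a polynomial-time online learner with regret $O(\sqrt{nT\log n})$. For uniform contexts and $T\ge n^3$, multicalibration error $O(T^{-1/3})$ is achievable in exponential time. Under the tensor PCA conjecture (Conjecture~\ref{conj}), for every $\eta>0$, no $\mathrm{poly}(n,T)$-time forecaster achieves expected error $O(T^{-2/7-\eta})$ throughout this range, even on i.i.d.\ data.
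\end{theorem}

\paragraph{Comparison to \citet{HLSS25} and \citet{Oko26}.}
These are the closest oracle-efficient results. The first obtains error $\widetilde O(\sqrt d\,T^{-1/3})$, even for swap multicalibration, from an online learner for $\cH$. The second obtains the $\eps^{-3}$ rate in the batch setting from an ERM oracle. Our upper bound for $k=0$ and polynomial $Q$ is an online counterpart of that result. To our knowledge, the lower bound for learning oracles, the online additive rate from an offline oracle, and the tradeoff between them are new. The lower bound shows that no polynomial-time algorithm in either of these two models can separate $d$ from $T^{-1/3}$.

\subsection{Our Techniques}

\noindent{\bf Upper Bounds.}
\citet{GMS25} perturb every product $\theta_bh(z)$ of a sign and a group value, and their regret is linear in the number of signs. We perturb $\theta$ and $h$ separately. The noise on $\theta$ almost always freezes the one sign that matters in the current round. The round is then an ordinary round of learning $\cH$. This gives regret $R+O(\sqrt{kT})$ for $k$ signs. To serve $kL$ prediction levels with only $k$ signs, we merge them into blocks of $L$ using four-wise independent sign patterns, and lose a factor $\sqrt L$.

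\medskip
\noindent{\bf Lower Bounds.}
We use $m\approx1/\eps$ types of contexts. On type $j$, the label has mean $\mu_j+\eps\theta_jf(x)$, where the group $f$ and the signs $\theta_j$ are hidden. We show that any forecaster with error much below $\eps$ can predict $\theta_jf(x)$ on a fresh context. We then surround $f$ with $e^{\Theta(d)}$ decoy groups. To make ERM return $f$, a query must pool evidence from many types with the right signs. The data reveal nothing about these signs, so each query succeeds with probability about $\exp(-dm^3/T)$. The evaluation oracle escapes this argument because it optimizes over the signs itself.

\section{Further Related Work}

\noindent{\bf Multicalibration Rates.}
Online multicalibration was studied by \citet{GJNPR22}, and the rate $\widetilde O(T^{-1/3})$ is due to \citet{NRRX25} and \citet{GMS25}. \citet{CLNR26a,CLNR26b} proved online and batch lower bounds that match it up to logarithms. See \citet{LNR26} for the dependence of statistical rates on the number of groups. We do not claim the statistical terms of \eqref{eq:rate} as new, and prove them to keep the theorem self-contained. We borrow from \citet{CLNR26a} the use of groups to force predictions to stay near a mean that the context announces.

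\medskip
\noindent{\bf Reductions and Oracles.}
\citet{GJRR24} reduce online multicalibration to online regression, and \citet{FP26} give a general reduction to online learning. \citet{GHR24} relate auditing to agnostic learning. \citet{CLNR26a} prove an oracle lower bound of a different kind, for proper reductions to marginal calibration. A factor $\sqrt{m/\log Q}$ is familiar from approximating the radius of a convex body in $\R^m$ with $Q$ oracle calls \citep{BGKKLS01}. \citet{KN08} treat the $\ell_1$ diameter and connect it to 3XOR. These results suggested the form of our tradeoff.

\medskip
\noindent{\bf Oracle-Efficient Online Learning.}
Offline oracles do not suffice for general online learning \citep{HK16}. They do suffice for transductive or separated contexts \citep{SKS16,DHLSSV20}, for smoothed contexts \citep{BDGR22,HHSY22,VBRS26}, and for unknown i.i.d.\ contexts \citep{BH26}. Our learner combines random playout \citep{CS11,RSS12} with the uniform noise of \citet{KV05}. The perturbations of $\cH$ that we use come from this literature. Our contribution there is to carry them over to $\olp$ at an additive cost.

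\section{Reducing Multicalibration to $\olp$ of Bounded Width}

\subsection{Oracle-Efficient $\olp$ with Additive Regret}

We need the following improper form of $\olp$, with $1\le k\le T$ coordinates. In round $t$ the learner sees $x_t$ and outputs $\alpha_t\in[-1,1]^k$. It then receives $b_t\in[k]$ and $c_t\in[-1,1]$, which may depend on $\alpha_t$, and earns $c_t\alpha_t(b_t)$. Let $S_t(h)=\sum_{i\le t}c_ih(x_i)e_{b_i}\in\R^k$. The best fixed pair $(h,\theta)\in\cH\times\{\pm1\}^k$ earns $\sup_h\|S_T(h)\|_1$.

A \emph{state} at time $t$ is any function of the form
\[
G(h)=\Big\|\gamma+\sum_{i<t}c_ih(x_i)e_{b_i}\Big\|_1,\qquad \|\gamma\|_\infty\le2T,\quad |c_i|\le1,\quad b_i\in[k].
\]
All assumptions on the contexts enter through the next definition.

\begin{definition}[Perturbation Scheme]\label{def:scheme}
A scheme consists of mean-zero random linear forms $Z_0,\dots,Z_T$, where $Z_t$ can be sampled once $x_1,\dots,x_t$ are known. With $\xi$ a uniform sign, put
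\[
\varphi_t(G)=\E_{Z_t}\sup_h\big[G(h)+Z_t(h)\big],\qquad
\psi_t(G)=\E_{Z_t,\xi}\sup_h\big[G(h)+Z_t(h)+\xi h(x_t)\big].
\]
For every history before round $t$ and every state $G$ at time $t$, we require:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] as $x_t$ varies, $\psi_t(G)$ stays in an interval of length $2$;
\item[(ii)] $\E_{x_t}\psi_t(G)\le\varphi_{t-1}(G)+\delta_t$, where $x_t$ has its conditional law given the history, and $\delta_t$ depends only on $x_1,\dots,x_{t-1}$.
\end{enumerate}
The \emph{cost} of the scheme is $R=\E\sup_hZ_0(h)+\E\sum_t\delta_t$.
\end{definition}

\paragraph{Algorithm.}
Let $\lambda=\sqrt{2T/k}$, and let $\gamma$ be uniform on $[-\lambda,\lambda]^k$ and independent of $Z_t$. Define
\begin{equation}\label{eq:learner}
V_t(b,c)=\E_{\gamma,Z_t}\sup_h\Big[\big\|\gamma+S_{t-1}(h)+c\,h(x_t)e_b\big\|_1+Z_t(h)\Big],\qquad
\alpha_t(b)=\frac{V_t(b,1)-V_t(b,-1)}2 .
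\end{equation}
One draw of $(\gamma,Z_t)$ and two calls of width $k$ give an unbiased estimate of $\alpha_t(b)$ that lies in $[-1,1]$.

\begin{lemma}\label{lem:olpo}
There are martingale differences $M_t$, each conditionally supported on an interval of length $2$, such that on every run
\[
\sup_h\|S_T(h)\|_1-\sum_tc_t\alpha_t(b_t)\le\sqrt{2kT}+\E\sup_hZ_0(h)+\sum_t\delta_t+\sum_tM_t .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\E_{\gamma,Z_t}\sup_h[\|\gamma+S_t(h)\|_1+Z_t(h)]$. Since $V_t(b,\cdot)$ is convex,
\begin{equation}\label{eq:convex}
\Phi_t=V_t(b_t,c_t)\le c_t\alpha_t(b_t)+\E_\xi V_t(b_t,\xi).
\end{equation}
Let $G_\gamma(h)=\|\gamma+S_{t-1}(h)\|_1$, which is a state at time $t$. We claim that for every $b$,
\begin{equation}\label{eq:freeze}
\E_\xi V_t(b,\xi)\le\E_\gamma\psi_t(G_\gamma)+1/\lambda .
\end{equation}
For $\theta\in\{\pm1\}^k$, write $U(h,\theta)=\langle\theta,\gamma+S_{t-1}(h)\rangle+Z_t(h)$. The two expectations in \eqref{eq:freeze} are
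\[
\E\sup_{h,\theta}\big[U(h,\theta)+\xi\theta_bh(x_t)\big]\qquad\text{and}\qquad\E\sup_{h,\theta}\big[U(h,\theta)+\xi h(x_t)\big].
\]
Fix $(\gamma,Z_t)$, and let $U_\pm$ be the supremum of $U$ subject to $\theta_b=\pm1$. If $|U_+-U_-|\ge2$, both suprema may be restricted to the better value of $\theta_b$. Their averages over $\xi$ are then equal. In any case, the first average is at most $\sup U+1$ and the second is at least $\sup U$. Finally, $U_+-U_--2\gamma_b$ does not depend on $\gamma_b$, so $\pr(|U_+-U_-|<2)\le1/\lambda$. This proves \eqref{eq:freeze}.

Let $M_t$ be $\E_\gamma\psi_t(G_\gamma)$ minus its conditional mean given the history before round $t$. By (i), it has conditional range at most $2$. By (ii), the conditional mean is at most $\Phi_{t-1}+\delta_t$. Hence
\[
\Phi_t\le\Phi_{t-1}+c_t\alpha_t(b_t)+1/\lambda+\delta_t+M_t .
\]
Sum over $t$. We have $\Phi_0=k\lambda/2+\E\sup_hZ_0(h)$, and $\Phi_T\ge\sup_h\|S_T(h)\|_1$ by Jensen's inequality. The lemma follows since $k\lambda/2+T/\lambda=\sqrt{2kT}$.
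\end{proof}

\subsection{The Reduction}

For every $L\ge1$, the dual BCH construction \citep{ABI86} gives an explicit multiset $\cS_L\subseteq\{\pm1\}^L$ of size at most $4L^2$. It contains the all-ones vector, and a uniform $s\in\cS_L$ has unbiased, four-wise independent coordinates. For $z\in\R^L$, the variable $\langle s,z\rangle$ has second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$. H\"older's inequality then gives
\begin{equation}\label{eq:khin}
\E_{s\in\cS_L}|\langle s,z\rangle|\ge\|z\|_2/\sqrt3 .
\end{equation}

\paragraph{Multicalibration Algorithm.}
Use $m=kL$ prediction levels, and identify each $i\in[m]$ with a pair $(b(i),l(i))\in[k]\times[L]$. Run one copy of the learner \eqref{eq:learner} for each $s\in\cS_L$. Let $q_t$ be the exponential weights distribution over the copies. Round $t$ has four steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Observe $x_t$. For all $s$ and $b$, let $\hat\alpha_t^s(b)$ be the average of $T$ independent estimates of $\alpha^s_t(b)$. Set $A_t(i)=\sum_sq_t(s)\,s_{l(i)}\,\hat\alpha_t^s(b(i))$.
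\item If $A_t(1)\le0$, set $u_t=0$ and $i_t=1$. Otherwise, if $A_t(m)\ge0$, set $u_t=1$ and $i_t=m$. Otherwise, find $i$ with $A_t(i)>0\ge A_t(i+1)$, set $u_t=i/m$, and draw $i_t\in\{i,i+1\}$ so that $A_t(i_t)$ has mean zero.
\item Predict $p_t=(i_t-\frac12)/m$ and observe $y_t$.
\item Give copy $s$ the feedback $b_t=b(i_t)$ and $c_t^s=s_{l(i_t)}(y_t-u_t)$. Update $q_t$ with the rewards $c_t^s\hat\alpha_t^s(b_t)$.
\end{enumerate}
Step 2 is the halfspace oracle of \citet{ABH11} and \citet{GMS25}. We measure the residual at the common endpoint $u_t$, so that the rounding error is not multiplied by $\sqrt L$. Closely related devices appear in \citet{GJNPR22} and \citet{Oko26}.

\subsection{Reduction Analysis}

\begin{theorem}\label{thm:reduction}
Given a scheme of cost $R$, the algorithm makes at most $8kL^2T^2$ calls of width $k$, and
\[
\E[K(\cH)]\le\frac1{2kL}+\frac{\sqrt{3L}}T\Big(R+\sqrt{2kT}+3\sqrt{2T\ln(8kL^2)}\Big).
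\]
\end{theorem}

\begin{proof}
The count of calls follows from Step 1. Let $N_i(h)=\sum_{t:\,i_t=i}h(x_t)(y_t-u_t)$. Since $|p_t-u_t|=1/(2m)$, we have $K(h)\le1/(2m)+\|N(h)\|_1/T$. Coordinate $b$ of $S_T^s(h)$ equals $\sum_ls_lN_{(b,l)}(h)$. Applying \eqref{eq:khin} and Cauchy--Schwarz within each block gives
\[
\|N(h)\|_1\le\sqrt{3L}\,\max_s\|S^s_T(h)\|_1 .
\]
We bound the right side with Lemma~\ref{lem:olpo}. Put $\Lambda=\sqrt{2T\ln(8kL^2)}$. The sub-Gaussian maximal inequality gives
\[
\E\max_s\sum_tM^s_t\le\Lambda,\qquad\sum_t\E\max_{s,b}|\hat\alpha^s_t(b)-\alpha^s_t(b)|\le\Lambda .
\]
On every reward sequence in $[-1,1]$, exponential weights has regret at most $\sqrt{2T\ln|\cS_L|}$. Thus
\[
\max_s\sum_tc^s_t\hat\alpha^s_t(b_t)\le\sum_tA_t(i_t)(y_t-u_t)+\Lambda .
\]
Each term of the last sum has nonpositive expectation by Step 2, because $y_t$ and $u_t$ are fixed before $i_t$ is drawn. The terms $\delta_t$ are common to all copies. Therefore $\E\max_s\sup_h\|S^s_T(h)\|_1\le R+\sqrt{2kT}+3\Lambda$.
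\end{proof}

\section{Optimal Oracle-Efficient Online Multicalibration}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:reduction} with $L=1$ and $k=\lceil T^{1/3}\rceil$. It remains to construct the schemes. In (a)--(c) the law of $Z_t$ does not vary with $x_t$, so $\varphi_t\le\psi_t\le\varphi_t+1$ and condition (i) holds.

\emph{(a)} Let $Z_t(h)=\sum_{i>t}\xi_ih(z_i)$, where $z_i$ is the known context $x_i$ or a fresh sample. Then (ii) holds with equality and $\delta_t=0$. The bound $R\le\sqrt{2dT}$ is the maximal inequality.

\emph{(b)} Let $\nu$ be the base distribution and $n=\lceil1/\sigma\rceil$. Put $Z_t(h)=2\sum_{i=1}^{n(T-t)}\xi_ih(z_i)$, with $z_i$ drawn independently from $\nu$. Fix the history, and define
\[
\chi(c)=\E\sup_h[G(h)+Z_t(h)+c\,\xi h(x_t)],
\]
where the expectation includes $x_t$. This function is convex and even. The form $Z_{t-1}$ is distributed as $Z_t$ plus $n$ further terms. Accept each of their points with probability $\sigma$ times the conditional density of $x_t$ at that point. Some point is accepted with probability $1-(1-\sigma)^n\ge1/2$, and the first accepted point has the law of $x_t$. Removing the other further terms by Jensen's inequality gives
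$\varphi_{t-1}(G)\ge\frac12\chi(0)+\frac12\chi(2)\ge\chi(1)$.
So (ii) holds with $\delta_t=0$, and $R\le2\sqrt{2dnT}$.

\emph{(c)} Let $z_1,\dots,z_D$ be the known contexts. Put $Z_t(h)=\sum_j\zeta_jh(z_j)$, with independent $\zeta_j$ uniform on $[-\sqrt T,\sqrt T]$. Compare the best value of $G+Z_t$ subject to $h(z_j)=1$ with its best value subject to $h(z_j)=0$. Their difference is $\zeta_j$ plus a term, possibly infinite, that does not depend on $\zeta_j$. So, except with probability $D/\sqrt T$, all $D$ differences have absolute value at least $1$. In that case, any $h$ that disagrees with the maximizer at $x_t$ disagrees with it at some $z_j$, and so trails by at least $1$. The maximizer then stays optimal after $\xi h(x_t)$ is added. Hence (ii) holds with $\delta_t=D/\sqrt T$, and $R\le2D\sqrt T$.

\emph{(d)} This is Lemma~\ref{lem:unknown} in the appendix when $d\le T$. For $d>T$ the bound is trivial.
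\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:batch}]
Apply Theorem~\ref{thm:reduction} with scheme (a), and with width and block length
\[
k'=\min\Big\{k+\big\lfloor\tfrac15\log_2Q\big\rfloor,\ \lfloor d\rfloor,\ \big\lfloor\sqrt{T/d}\big\rfloor\Big\}\ge1,\qquad L=\Big\lceil\Big(\frac T{dk'^2}\Big)^{1/3}\Big\rceil .
\]
Then $(Tk'/d)^{1/3}\le m\le2(Tk'/d)^{1/3}\le2T^{1/3}$. A call of width $k'$ costs at most $Q^{1/5}$ calls of width $k$. The total is at most $32T^{8/3}Q^{1/5}\le Q/2$, since $C_0\ln T\le T$ forces $T$ to be large. As $k'\le d$ and $\ln T\le d$, the error is
\[
O\big(1/m+\sqrt{Ld/T}\big)=O\big((d/(Tk'))^{1/3}\big).
\]
The three possible values of $k'$ give the three terms of \eqref{eq:rate}. Using scheme (d) removes the need to sample contexts, at the cost of a factor $O(\log^2T)$.

For the batch bound we use the standard conversion \citep{GJNPR22,CLNR26b}. Run the last forecaster on the sample. To predict on a new context, apply the rule of a uniformly random round. Fix $h$ and a sign $\theta(p)$ for each level. The population mean of $\theta(p)h(x)(y-p)$ under the rule of round $t$, minus its realized value in that round, is a martingale difference of range $2$. The maximal inequality over the at most $e^d2^m$ pairs $(h,\theta)$ bounds the expected batch error by $\E[K(\cH)]+\sqrt{2(d+m)/T}$. The added term is $O(\sqrt{d/T}+T^{-1/3})$.
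\end{proof}

\section{Lower Bounds}

We work with classes $\cF$ of $\{\pm1\}$-valued functions that contain the constant $1$. The binary class $\cH=\{(1+f)/2:f\in\cF\}$ has the same oracles and satisfies $K(\cH)\ge K(\cF)/3$. So it suffices to bound $K(\cF)$ from below.

\subsection{Multicalibration Forces Prediction}

All our instances have the same form. Fix an integer $m\ge1$, and let
\[
\eps=\frac1{4m},\qquad\mu_j=\frac14+(2j-1)\eps\quad(j\in[m]).
\]
The context space is finite, and each context has a visible \emph{type} $j(x)\in[m]$. We write $j_t=j(x_t)$, and regard each $s\in\cS_m$ as the function $x\mapsto s_{j(x)}$. An instance is given by $f:\cX\to\{\pm1\}$ and $\theta\in\{\pm1\}^m$. The examples are i.i.d., with
\begin{equation}\label{eq:instance}
x\text{ uniform on }\cX,\qquad y\sim\mathrm{Ber}\big(\mu_{j(x)}+\eps g(x)\big),\qquad g(x)=\theta_{j(x)}f(x).
\end{equation}
All label means lie in $[1/4,3/4]$. Define the test
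\[
a(p,j)=\frac{\eps}{2(\mu_j-p)}\quad\text{if }|\mu_j-p|>\eps/2,\qquad a(p,j)=0\quad\text{otherwise}.
\]
The $\mu_j$ are spaced $2\eps$ apart. Hence $|a|\le1$, and $\sum_ja(p,j)^2\le2\sum_{i\ge0}(1+4i)^{-2}\le3$ for every $p$.

\begin{lemma}\label{lem:test}
If $\cF$ contains $s$ and $sf$ for all $s\in\cS_m$, then every forecaster satisfies
\[
5\,\E[K(\cF)]\ge\frac\eps2+\frac\eps T\sum_t\E\big[a(p_t,j_t)g(x_t)\big].
\]
\end{lemma}

\begin{proof}
For $\phi\in\{1,f\}$ and a prediction value $p$, define $B^\phi(p)\in\R^m$ by
\[
B^\phi_j(p)=\frac1T\sum_{t:\,p_t=p,\ j_t=j}\phi(x_t)(y_t-p).
\]
Averaging $K(s\phi)$ over $s\in\cS_m$ and using \eqref{eq:khin} gives $\sum_p\|B^\phi(p)\|_2\le\sqrt3\,K(\cF)$. Pair $B^1(p)$ with the vector $a(p,\cdot)$, which has norm at most $\sqrt3$. Pair $B^f(p)$ with the vector $(\theta_j\I\{|\mu_j-p|\le\eps/2\})_j$, which has at most one nonzero entry. This gives
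\[
(3+\sqrt3)K(\cF)\ge\frac1T\sum_t\Big(a(p_t,j_t)+g(x_t)\I\{|\mu_{j_t}-p_t|\le\eps/2\}\Big)(y_t-p_t).
\]
Given $(x_t,p_t)$, the mean of $y_t-p_t$ is $\mu_{j_t}-p_t+\eps g(x_t)$. If $|\mu_{j_t}-p_t|\le\eps/2$, then $a(p_t,j_t)=0$ and the summand has conditional mean at least $\eps/2$. Otherwise its conditional mean is exactly $\eps/2+\eps\,a(p_t,j_t)g(x_t)$.
\end{proof}

We will draw $(f,\theta)$ at random and prove, for each $t$, that
\begin{equation}\label{eq:adv}
\big|\E[a(p_t,j_t)g(x_t)]\big|\le1/4 .
\end{equation}
By Lemma~\ref{lem:test}, some fixed instance then has $\E[K(\cF)]\ge\eps/20$. In proving \eqref{eq:adv}, we let $p_t$ depend on the oracle's answers and on a \emph{view} $\mathcal V$. The view consists of $x_t$, up to $T$ other i.i.d.\ labeled examples, and the forecaster's coins. This covers forecasters that know all contexts in advance.

It also covers batch learners, with $x_t$ a fresh test point. Indeed, the proof of Lemma~\ref{lem:test} is unchanged when the average over $t$ is replaced by the population expectation. The arguments below therefore prove the lower bounds of both Theorem~\ref{thm:main} and Corollary~\ref{cor:batch}.

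\subsection{The Two Statistical Terms}

Suppose that $\cX$ is split into $n\ge176\eps^2T$ cells of equal size, and that $g$ is an independent uniform sign on each cell. Suppose also that $\cF$ does not depend on $g$, so the oracle reveals nothing. Condition on $x_t$ and on the signs of the other cells. The laws of $\mathcal V$ under the two values of $g(x_t)$ have KL divergence at most $\frac Tn\cdot\frac{(2\eps)^2}{3/16}\le\frac18$. By Pinsker's inequality their total variation distance is at most $1/4$, which gives \eqref{eq:adv}. We use this twice.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Take $m=\lceil(11T)^{1/3}\rceil$, $\cX=[m]$, $f=1$, $\theta$ uniform, and $\cF=\cS_m$. The cells are the $m$ types, and the error is $\Omega(T^{-1/3})$.
\item Take $n=\lfloor d/2\rfloor$, $m=\lceil\sqrt{11T/n}\rceil$, $\cX=[m]\times[n]$, and $\theta$ all ones. Let $f(j,z)=u_z$ for uniform $u\in\{\pm1\}^n$. Let $\cF$ consist of all functions $s_ju'_z$ with $s\in\cS_m$ and $u'\in\{\pm1\}^n$. The error is $\Omega(\sqrt{d/T})$.
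\end{itemize}
In both cases $\ln|\cF|\le d$, because $d\ge C_0\ln T$.

\subsection{Hiding a Group from the Oracle}

The next lemma gives one set of decoys that works against all linear queries, however unevenly their weights are scaled.

\begin{lemma}[Decoys]\label{lem:decoy}
Let $|\cX|=N\ge2$ and let $r\ge1$ be an integer. There is a set $\cF_{\rm dec}\subseteq\{\pm1\}^{\cX}$ of size at most $\lceil4e^{4r}N^2\rceil$ with the following property. For every $w\in\R^{\cX}$ there is $v\in\R^{\cX}$ with $\|v\|_2^2\le r$ such that every random $f\in\{\pm1\}^{\cX}$ with independent coordinates satisfies
\[
\pr\Big(\langle w,f\rangle>\max_{f'\in\cF_{\rm dec}}\langle w,f'\rangle\Big)\le\sqrt2\,\exp\big(\langle\E f,v\rangle-r/3\big).
\]
\end{lemma}

\begin{proof}
Halfspaces cut at most $2^{N^2}$ different subsets out of $\{\pm1\}^N$ \citep{Mur71}. A sample of $\lceil4e^{4r}N^2\rceil$ uniform points misses a given subset of density at least $e^{-4r}/4$ with probability at most $e^{-N^2}$. So we can fix a set $\cF_{\rm dec}$ that meets every halfspace of at least this density.

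If $w$ has at most $r$ nonzero entries, the maximizers of $\langle w,\cdot\rangle$ over the cube form a halfspace of density at least $2^{-r}$. One of them is a decoy, so the probability is zero and we take $v=0$.

Otherwise, multiply $w$ by a positive scalar so that the vector $v_x=\tanh w_x$ has $\|v\|_2^2=r$. Let $P=\prod_x\cosh(2w_x)$. We use the relations $\cosh2z=(1+\tanh^2z)\cosh^2z$ and $|\tanh2z|\le2|\tanh z|$. For uniform $f'$, they give
\[
\E e^{2\langle w,f'\rangle}=P,\qquad\E e^{4\langle w,f'\rangle}=P^2\prod_x\big(1+\tanh^2(2w_x)\big)\le P^2e^{4r}.
\]
By the Paley--Zygmund inequality, the halfspace $\{f':e^{2\langle w,f'\rangle}\ge P/2\}$ has density at least $e^{-4r}/4$. It therefore contains a decoy. To beat that decoy, $f$ must satisfy $e^{\langle w,f\rangle}\ge\sqrt{P/2}$. By Markov's inequality, this has probability at most
\[
\sqrt2\prod_x\frac{(1+v_x\E f(x))\cosh w_x}{\sqrt{\cosh2w_x}}
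=\sqrt2\prod_x\frac{1+v_x\E f(x)}{\sqrt{1+v_x^2}}
\le\sqrt2\,e^{\langle\E f,v\rangle-r/3}.
\]
The last step uses $\ln(1+z)\ge2z/3$ for $z\in[0,1]$.
\end{proof}

\begin{proof}[Proof of the third term of the lower bound in Theorem~\ref{thm:main}]
Let $\kappa=k+\ln Q\ge5\ln T$ and $r=\lfloor d/8\rfloor$. If $r<24\kappa$, the third term is $O(T^{-1/3})$ and is already covered. So assume $r\ge24\kappa$. Recall that a large $C_0$ forces $T$ to be large. Set
\[
m=\big\lceil(576\,\kappa T/r)^{1/3}\big\rceil\le4T^{1/3},\qquad\cX=[m]\times[T^3],
\]
where the type is the first coordinate. Then $\eps=\Omega((d/(\kappa T))^{1/3})$, so it suffices to prove \eqref{eq:adv}.

\medskip\noindent{\bf The instance.}
Draw $f\in\{\pm1\}^{\cX}$ and $\theta\in\{\pm1\}^m$ uniformly and independently. Let
\[
\cF_0=\cF_{\rm dec}\cup\cS_m,\qquad\cF=\cF_0\cup\{sf:s\in\cS_m\}.
\]
Then $|\cF|\le5e^{d/2}T^8+8m^2\le e^d$. Fix an order on $\cF_0$. Whenever $\cF_0$ contains a maximizer of the query, the oracle returns the first one.

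\medskip\noindent{\bf The posterior.}
Call the view \emph{good} if its contexts, including $x_t$, are distinct, and each type occurs at most $2T/m$ times among its labeled examples. This fails with probability at most $1/T+me^{-T/(3m)}\le1/8$. Fix a good view, with labeled examples $(x_i,y_i)$. As a function of $(f,\theta)$, its likelihood is proportional to
\[
\prod_i\big(1+\beta_i\theta_{j_i}f(x_i)\big),\qquad
\beta_i=\begin{cases}\eps/\mu_{j_i}&\text{if }y_i=1,\\-\eps/(1-\mu_{j_i})&\text{if }y_i=0.\end{cases}
\]
Here $|\beta_i|\le4\eps=1/m$. Since the $x_i$ are distinct, the average of this product over $f$ is $1$ for every $\theta$. Thus \emph{$\theta$ is still uniform given the view}. Given $\theta$ as well, the coordinates of $f$ are independent. Their means are $\beta_i\theta_{j_i}$ at $x_i$ and zero elsewhere. In particular, $\E[g(x_t)\mid\mathcal V]=0$.

\medskip\noindent{\bf One linear query.}
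Fix $s\in\cS_m$ and a vector $w$ determined by the view. Let $v$ be given by Lemma~\ref{lem:decoy}. Then
\[
\big\langle\E[sf\mid\mathcal V,\theta],v\big\rangle=\sum_js_j\theta_jz_j,\qquad\text{where }z_j=\sum_{i:\,j_i=j}\beta_iv_{x_i}.
\]
By Cauchy--Schwarz, $\sum_jz_j^2\le2Tr/m^3$. By Hoeffding's inequality over $\theta$, the inner product exceeds $r/6$ with probability at most $\exp(-rm^3/(144T))\le e^{-4\kappa}$. Applying Lemma~\ref{lem:decoy} for each remaining $\theta$ gives
\begin{equation}\label{eq:hit}
\pr\Big(\langle w,sf\rangle>\max_{f'\in\cF_0}\langle w,f'\rangle\ \Big|\ \mathcal V\Big)\le e^{-4\kappa}+\sqrt2\,e^{-r/6}\le3e^{-4\kappa}.
\end{equation}

\medskip\noindent{\bf All queries.}
Consider the \emph{null run}, in which the forecaster sees the same data but every query is answered by its first maximizer within $\cF_0$. If this run exceeds the budget $Q$, stop it and let it predict $0$. Its queries up to the moment of the $t$-th prediction, and that prediction $p^0_t$, are functions of the view.

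The real run agrees with the null run unless, on one of these queries, some $sf$ is strictly better than all of $\cF_0$. The objective of a query is the maximum of the $2^k$ affine forms $\ell_0\pm\ell_1\pm\dots\pm\ell_k$. So in that case $sf$ is strictly better than all of $\cF_0$ on one of these forms. By \eqref{eq:hit} and a union bound,
\[
\pr(p_t\ne p^0_t\mid\mathcal V)\le Q\cdot2^k\cdot4m^2\cdot3e^{-4\kappa}\le1/16 .
\]
On a good view we have $\E[a(p^0_t,j_t)g(x_t)\mid\mathcal V]=0$. Since $|a|\le1$, the left side of \eqref{eq:adv} is at most $1/8+2/16=1/4$.

\medskip\noindent{\bf Online learners.}
An online learner receives rewards $h\mapsto c\,h(x)$ with $|c|\le1$ and outputs a mixture of hypotheses. Implement it by anytime exponential weights on $\cF_0$, until some member of $\cF$ first has strictly larger cumulative reward than all of $\cF_0$. At that point restart exponential weights on $\cF$. This learner has regret $O(\sqrt{dn})$ against $\cF$ after any $n$ steps. In the null run, let it never restart. Each restart check is one linear query, so the same union bound applies.
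\end{proof}

\subsection{A Gap for an Explicit Class}

We use the standard hardness assumption for tensor PCA \citep{RM14}. See \citet{HSS15} and \citet{BB20} for evidence. We state it with three independent factors. This form follows from the symmetric one by restricting to three disjoint sets of indices.

\begin{conjecture}[Tensor PCA]\label{conj}
Fix $\delta\in(0,1/4)$ and let $\beta=n^{-3/4-\delta}$. Let $\theta,u,v$ be independent and uniform on $\{\pm1\}^n$, and let $W\in\R^{n\times n\times n}$ have i.i.d.\ standard Gaussian entries. No randomized polynomial-time algorithm distinguishes $\beta\,\theta\otimes u\otimes v+W$ from $W$ with advantage $\Omega(1)$.
\end{conjecture}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Write contexts as $x=(j,i,l)\in[n]^3$, with type $j$, and put $m=n$. Let $\cF_n$ consist of the functions $s_ju_iv_l$ with $s\in\cS_n$ and $u,v\in\{\pm1\}^n$. Let $\cH_n$ be the corresponding binary class. Theorem~\ref{thm:upper}(a) with a brute-force oracle gives error $O(T^{-1/3})$ for $T\ge n^3$.

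\medskip\noindent{\bf Learning is easy.}
\citet{HKS12} consider matrices $A\in[-1,1]^{n\times n}$ for which $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ is a difference of two positive semidefinite matrices with diagonal entries at most $1$ and total trace at most $\tau$. They predict entries online in polynomial time with regret $O(\sqrt{\tau T\log n})$ against such matrices. For $A=uv^\top$, the matrices $\frac12w_\pm w_\pm^\top$ with $w_\pm=(u,\pm v)$ give $\tau=2n$. Run one copy for each $s\in\cS_n$, and combine the copies with exponential weights.

\medskip\noindent{\bf From a tensor to examples.}
Suppose a polynomial-time forecaster has error $O(T^{-2/7-\eta})$. Choose $\delta\in(0,1/4)$ with $(\frac72-2\delta)(\frac27+\eta)>1$. Put $J=\lfloor n^{1/2-2\delta}/4\rfloor$ and $T=\lfloor Jn^3/2\rfloor$. For large $n$ we have $T\ge n^3$, and the forecaster guarantees $\E[K(\cF_n)]\le\eps/20$, where $\eps=1/(4n)$.

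Given the input tensor $Y$, split each entry into $J$ copies by Gaussian cloning \citep[cf.][]{BB20}. That is, draw fresh standard Gaussians $\zeta_1,\dots,\zeta_J$ with average $\bar\zeta$, and form the numbers $Y_x/\sqrt J+\zeta_q-\bar\zeta$. Given the factors, these are independent Gaussians of variance $1$. In the planted case their mean is $\beta g(x)/\sqrt J$, where $g(x)=\theta_ju_iv_l$. As $\beta/\sqrt J\ge2/n$, the sign of a copy has mean $\rho g(x)$ for a known $\rho\ge1/n$.

Draw $T$ uniform contexts. With probability $1-o(1)$, none occurs more than $J$ times. For each draw, take the sign $\omega$ of an unused copy of $Y_x$, and generate $y\sim\mathrm{Ber}(\mu_j+\eps\omega/\rho)$. This is valid since $\eps/\rho\le1/4$. Up to $o(1)$ in total variation, we obtain i.i.d.\ examples. They follow \eqref{eq:instance} with $f=u_iv_l$ in the planted case, and have label means $\mu_j$ in the null case.

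\medskip\noindent{\bf The distinguisher.}
Run the forecaster and compute $X=\frac1T\sum_ta(p_t,j_t)(y_t-\mu_{j_t})$. Answer ``planted'' if $X\le-\eps/16$. In the null case, $X$ is an average of martingale differences and $\E X^2\le1/T=o(\eps^2)$. So this answer has probability $o(1)$.

In the planted case, let $\bar X=\frac\eps T\sum_ta(p_t,j_t)g(x_t)$. For the same reason, $\E(X-\bar X)^2\le1/T$. Lemma~\ref{lem:test} gives $\E\bar X\le-\eps/4$. Since $\bar X\ge-\eps$, it follows that $\pr(\bar X\le-\eps/8)\ge1/7$. We therefore answer ``planted'' with probability at least $1/7-o(1)$, contradicting the conjecture.
\end{proof}

\paragraph{Limitations and extensions.}
Theorem~\ref{thm:main} does not cover families with $d<C_0\ln T$, and we have not minimized the polynomial number of calls in the upper bound. We do not claim that the dependence on $\sigma$ or $D$ in Theorem~\ref{thm:upper} is optimal. The gap in sample size is a factor of about $\eps^{-1}$ in the oracle model and about $\eps^{-1/2}$ in Theorem~\ref{thm:pca}. We do not know whether an explicit, efficiently learnable class exhibits the full gap.

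\appendix
\section{Missing Proof from Section~\ref{sec:upper}}

The argument below adapts the disagreement analysis of \citet{BH26}. The idea of holding out the points at which the noise opposes the leader is theirs. Their objective is linear in $h$, while our states are not. What we add is that a state restricted to a few sample points has a short description.

\begin{lemma}\label{lem:unknown}
Let $\cH$ be binary with $\ln|\cH|\le d$, where $1\le d\le T$ and $T\ge2$. Let the contexts be i.i.d.\ from a distribution $\cD$. Let $Z_t(h)=\sum_{i\le t}\zeta_ih(x_i)$, where the $\zeta_i$ are independent with density $e^{-|z|}/2$. This is a perturbation scheme of cost $O(\sqrt{dT}\log^2T)$.
\end{lemma}

\begin{proof}
Fix $t$, put $n=t-1$, and let $G$ be any state at time $t$. Let $\omega=\zeta_t+\xi$. We have $\varphi_{t-1}(G)\le\psi_t(G)\le\varphi_{t-1}(G)+\E|\omega|$ and $\E|\omega|\le2$. This gives condition (i), and allows $\delta_t=2$ when $n<d$. Assume from now on that $n\ge d$.

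Let $U=G+Z_n$, let $\hat h$ maximize $U$, and put $A_r=\{h:U(h)\ge U(\hat h)-r\}$. For $A\subseteq\cH$, let $\DIS(A)$ be the set of contexts on which two members of $A$ disagree. Let $\Delta(x)\in[0,\infty]$ be the least value of $U(\hat h)-U(h)$ among $h$ with $h(x)\ne\hat h(x)$. Then
\[
\max_h[U(h)+\omega h(x)]\le U(\hat h)+\omega\hat h(x)+(|\omega|-\Delta(x))_+ .
\]
Also, $x\in\DIS(A_r)$ exactly when $\Delta(x)\le r$, and $\pr(|\omega|>r-1)\le e^{2-r}$. Integrating the tail of $|\omega|$ gives
\begin{equation}\label{eq:dis}
\E_{x_t}\psi_t(G)-\varphi_{t-1}(G)\le\sum_{r=1}^\infty e^{2-r}\,\E_\zeta\big[\cD(\DIS(A_r))\big].
\end{equation}

\medskip\noindent{\bf Disagreement on the sample.}
Let $B_r=\{i\le n:x_i\in\DIS(A_r)\}$. Fix $i$, and condition on all noise except $\zeta_i$. The best value of $U$ with $h(x_i)=1$ minus its best value with $h(x_i)=0$ equals $\zeta_i-\tau$, for a fixed $\tau\in[-\infty,\infty]$. Hence
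\[
\pr(i\in B_r)=\pr(|\zeta_i-\tau|\le r)\le\tfrac12e^{r-|\tau|},\qquad
\E[\zeta_i\hat h(x_i)]=\E[\zeta_i\I\{\zeta_i>\tau\}]\ge\tfrac12e^{-|\tau|}.
\]
Sum over $i$, and apply the maximal inequality conditionally on the $|\zeta_i|$. This gives
\begin{equation}\label{eq:emp}
\E_\zeta|B_r|\le e^r\,\E_\zeta\max_hZ_n(h)\le2e^r\sqrt{dn}.
\end{equation}

\medskip\noindent{\bf Short descriptions of states.}
View $G$ as a function of the vector $(h(x_i))_{i\le n}\in\{0,1\}^n$. Flipping one coordinate changes it by at most $1$. Fix $B\subseteq[n]$ and freeze the coordinates outside $B$. Up to an additive constant, $G$ becomes
\[
z\mapsto\sum_{b\in\{b_i:\,i\in B\}}\Big|o_b+\sum_{i\in B:\,b_i=b}c_iz_i\Big|,\qquad|o_b|\le3T .
\]
Rounding the at most $2|B|$ numbers $o_b$ and $c_i$ to the nearest multiples of $1/(4T)$ changes this function by at most $1/4$. The rounded function lies in a family $\Gamma_B$ of size $T^{O(|B|)}$ that depends on neither the data nor $G$.

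\medskip\noindent{\bf Disagreement in the population.}
A \emph{certificate} is a tuple $(r,h^\circ,B,\phi)$, with an integer $1\le r\le\lceil\ln T\rceil$, $h^\circ\in\cH$, $B\subseteq[n]$ and $\phi\in\Gamma_B$. For a certificate, define
\begin{align*}
P&=\{i\in[n]\setminus B:(1-2h^\circ(x_i))\zeta_i\ge1\},\qquad
W(h)=\phi\big((h(x_i))_{i\in B}\big)+\sum_{i\in B}\zeta_ih(x_i),\\
A'&=\big\{h\in\cH:\ h(x_i)=h^\circ(x_i)\text{ for all }i\in[n]\setminus(B\cup P),\ \ W(h)\ge W(h^\circ)-r-\tfrac12\big\}.
\end{align*}
Let $\rho_l=C(d+(l+1)\ln T)/n$ for a large constant $C$. The certificate \emph{fails} if $\cD(\DIS(A'))>\rho_{|B|}$ while no $x_i$ with $i\in P$ lies in $\DIS(A')$.

Fix a certificate. By symmetry of the noise, $P$ is independent of the contexts and of $(\zeta_i)_{i\in B}$. It contains each $i\notin B$ independently with probability $1/(2e)$. The set $A'$ is determined by $P$, $(\zeta_i)_{i\in B}$ and $(x_i)_{i\notin P}$. Given these, the points $(x_i)_{i\in P}$ are i.i.d.\ from $\cD$. Failure is impossible if $\rho_{|B|}\ge1$. Otherwise $|B|\le n/2$, and failure has probability at most
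\[
\E(1-\rho_{|B|})^{|P|}=\Big(1-\frac{\rho_{|B|}}{2e}\Big)^{n-|B|}\le\exp\Big(-\frac{n\rho_{|B|}}{4e}\Big).
\]
There are at most $e^dT^{O(l+1)}$ certificates with $|B|=l$. So for large $C$, the probability that any certificate fails is at most $1/T$. Let $\pi_t$ be the conditional probability of this event given $x_1,\dots,x_n$. It does not depend on $G$, and $\E\pi_t\le1/T$.

Suppose no certificate fails, and fix $r\le\lceil\ln T\rceil$. Take $h^\circ=\hat h$ and $B=B_{r+1}$. Let $\phi$ be the rounding of $G$ with the coordinates outside $B$ frozen to the values of $\hat h$. We claim that
\[
A_r\subseteq A'\subseteq A_{r+1}.
\]
A member $h$ of $A_r$ agrees with $\hat h$ on the sample outside $B$. So $W(h)-W(\hat h)$ is within $1/2$ of $U(h)-U(\hat h)$, and $h\in A'$. Now let $h\in A'$. The vector that follows $h$ on $B$ and $\hat h$ elsewhere has $U$-value at least $U(\hat h)-r-1$. The vector of $h$ is obtained from it by flipping coordinates in $P$. Each flip gains at least $1$ in $Z_n$ and loses at most $1$ in $G$. Hence $h\in A_{r+1}$, which proves the claim.

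Since $P$ is disjoint from $B_{r+1}$, no $x_i$ with $i\in P$ lies in $\DIS(A')$. The certificate does not fail, so $\cD(\DIS(A_r))\le\rho_{|B_{r+1}|}$. By \eqref{eq:emp} and $n\ge d\ge1$,
\[
\E_\zeta\big[\cD(\DIS(A_r))\big]\le O\big(e^r\sqrt{d/n}\,\log T\big)+\pi_t .
\]
The terms of \eqref{eq:dis} with $r>\lceil\ln T\rceil$ sum to $O(1/T)$. So (ii) holds with $\delta_t=O(\sqrt{d/n}\log^2T+\pi_t+1/T)$. Since $Z_0=0$, summing over $t$ gives the stated cost.
\end{proof}

\end{document}
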